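# RoPE Attention Can Be Trained from Start to Finish in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

When the head dimension is $O(\log n)$ and the entries are $o(\sqrt{\log n})$, one forward or backward pass of attention with Rotary Position Embedding (RoPE) on $n$ tokens takes $n^{1+o(1)}$ time. Since the loss is not convex, this does not bound the cost of training. We show that the whole of training fits in the same time.

Our algorithms compete with every bounded RoPE attention block, using a larger model with $n^{o(1)}$ parameters. They assume nothing about the distribution of the inputs. If some block fits the data, they reach loss $1/\mathrm{poly}(n)$. If a block generates noisy labels, or generates the text itself, one pass has expected excess loss $n^{o(1)}$ in total over all $n$ tokens. On arbitrary data, the loss is within a factor $n^{o(1)}$ of the global optimum, and within a factor $1+o(1)$ for constant entries and constantly many heads.

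In the statistical query model, we determine exactly which entry bounds and numbers of heads allow such fast training. This lower bound needs no complexity assumption.

## 1 Introduction

Large language models are built from attention layers [VSP+17], and many of them encode token order by Rotary Position Embedding [SAL+24]. Attention on $n$ tokens has $n^2$ scores, so its cost is a central concern for long contexts.

Alman and Song showed that attention [AS23] and its gradient [AS24] can be approximated in $n^{1+o(1)}$ time when the dimension is $d=O(\log n)$ and the entries are at most $B=o(\sqrt{\log n})$. They extended the forward pass to a general form of RoPE [AS25]. Cao, Huo, Liang, Shi and Song [CHL+24] then posed the problem of fitting RoPE attention to a desired output, and studied the gradient of its loss in the same regime.

These results concern one training step. They do not say how many steps are needed, or whether the steps ever reach a good model. Their lower bounds also rest on the Strong Exponential Time Hypothesis, whose refutation was announced in 2026 (see the accounts in [Fis26, BG26]). This leaves the question that motivated them:

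> *Can RoPE attention be trained to near-optimal loss in the time of one forward pass, and where does this stop being possible?*

We answer both parts for one block, which consists of $H$ RoPE heads followed by a polynomial readout of constant degree. The deciding condition is

$$B^2=o(\log n)\qquad\text{and}\qquad H=\big((\log n)/B^2\big)^{o(1)}. \tag{$*$}$$

For one head, this is the regime of [CHL+24]. We prove the following.

- **Global fitting.** Under $(*)$, we compute in $n^{1+o(1)}$ time a model with loss at most $\Gamma\cdot\mathsf{OPT}+1/\mathrm{poly}(n)$. Here $\mathsf{OPT}$ is the best loss of any bounded block and $\Gamma=n^{o(1)}$. If $HB^2=o(\log\log n)$, then $\Gamma=1+o(1)$ (Theorem 5.5).
- **Optimal learning in one pass.** If a bounded block generates the labels, possibly with noise, our predictions have expected excess loss $n^{-1+o(1)}$ per token. The inputs may be dependent or adversarial. In particular, a one-block RoPE language model can be learned from a single text, with no mixing assumption (Corollary 5.6).
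- **An exact threshold.** With statistical queries, this error rate can be reached in $n^{o(1)}$ queries if and only if $(*)$ holds (Theorem 6.2).

The guarantees involve two relaxations. First, learning is *improper*: we return a ratio of polynomial RoPE attention sums, with $n^{o(1)}$ parameters, rather than softmax weights. Finding such weights is NP-hard in general, and a polynomial-time algorithm for $d=\log_2 n$ would solve 1-in-3-SAT on $N$ variables in time $2^{O(\sqrt N)}$ (Theorem 6.4). Second, the guarantee on arbitrary labels is multiplicative. An additive guarantee of comparable strength needs superpolynomially many statistical queries (Theorem 6.3).

**Roadmap.** Section 2 discusses earlier work, and Section 3 defines the problems. Section 4 turns a block into a ratio of linear functions. Section 5 gives the training algorithms. Section 6 states the lower bounds, and Section 7 concludes. The appendix lists two standard tools and proves the results of Section 6.

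## 2 Related Work

**Fast Attention Computation.** Polynomial approximation of the attention kernel underlies [AS23, AS24]. Its combination with the Fast Fourier Transform is due to [AS25], and we use that idea to compute features. In fixed dimension, forward and backward passes have also been studied without an entry bound [GHS+25]. None of these works bounds the loss reached by training.

**Learning Attention.** Chen and Li [CL25] learn a multi-head layer from uniformly random Boolean inputs under non-degeneracy conditions. Yau et al. [YAM+24] learn linear attention, which has no softmax denominator. Newton methods solve regularized softmax regression from a good starting point [DLS23]. Covering arguments give sample bounds without an efficient algorithm [EGKZ22]. To our knowledge, no earlier algorithm learns softmax attention, with or without RoPE, in almost linear time at a near-optimal rate on arbitrary inputs.

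**Ratios and Online Learning.** Improper learning through polynomial features is classical [SSS11], as is clearing denominators in rational regression [Lev59]. Multiplying the denominator by the prediction instead of the noisy label is the output-error idea of system identification [Lan76]. Regret weighted by the comparator's normalizer appears in the theory of specialists [FSSW97].

Our online update is that of the second-order Perceptron [CCG05], analyzed with the curvature inequality of [HAK07]. Our treatment of clipping follows the constraint reductions of [CO18, Mha22]. The new step is to reduce softmax training to these methods through Lemmas 4.3 and 5.2.

**Statistical Queries.** We use the orthogonality argument of [Kea98, BFJ+94]. Combining units so that their low-order terms cancel is a known source of hardness for feed-forward networks [GGJ+20, DKKZ20]. We obtain such cancellation from the denominators of attention heads.

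## 3 Preliminaries on RoPE Attention

Section 3.1 fixes notation, Section 3.2 defines the model, and Section 3.3 defines the training problems.

### 3.1 Notation

We write $[n]=\{1,\dots,n\}$, and $A_{1,i}$ for row $i$ of a matrix $A_1$. Logarithms are natural unless a base is shown. Time counts operations on real numbers, including comparisons, square roots, exponentials and logarithms. Statements are for sufficiently large $n$.

### 3.2 Problem Definition

**Definition 3.1 (Data).** The data consist of matrices $A_1,A_2,A_3\in\mathbb R^{n\times d}$ and known position matrices $W_t\in\mathbb R^{d\times d}$ for $|t|<n$. All $W_t$ are supported on one set $S$ of size $O(d)$.

The set $[n]$ is split into intervals, called documents, and a set $\mathcal M\ni0$ of allowed offsets is given. The *context* $J_i$ is the set of $j$ in the document of $i$ with $i-j\in\mathcal M$.

This covers full, causal and sliding-window attention.

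**Definition 3.2 (RoPE block).** Fix an integer $\kappa\ge1$. A *block* with $H$ heads consists of matrices $\mathsf X_1,\dots,\mathsf X_H\in\mathbb R^{d^2\times d^2}$ and a polynomial map $F:\mathbb R^{(H+1)d}\to\mathbb R^{d'}$ of degree at most $\kappa$. Its scores, heads and outputs are

$$s_h(i,j)=\frac1d(A_{1,i}\otimes A_{2,j})\,\mathsf X_h\,\mathrm{vec}(W_{i-j}),\qquad 
\mathrm{head}_h(i)=\frac{\sum_{j\in J_i}e^{s_h(i,j)}A_{3,j}}{\sum_{j\in J_i}e^{s_h(i,j)}},$$

$$o_i=F\big(A_{1,i},\mathrm{head}_1(i),\dots,\mathrm{head}_H(i)\big).$$

All data entries, matrix entries and coefficients have absolute value at most $n^{C_0}$, for a fixed constant $C_0$. Given $B,V\ge1$, the block is *bounded* if $|s_h(i,j)|\le B^2$ and $\|o_i\|_\infty\le V$ for all $h$, all $i$ and all $j\in J_i$.

The map $F$ can contain value matrices, a residual connection, a feed-forward layer with polynomial activation, and an unembedding matrix. The learner knows none of these.

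For $\mathsf X=X_1\otimes X_2$, the score is $Q_iW_{i-j}K_j^\top/d$, where $Q=A_1X_1$ and $K=A_2X_2$. If $\|Q\|_\infty,\|K\|_\infty\le B$ and $\|W_t\|_\infty\le1$, the scores are at most $B^2|S|/d$ in absolute value. So bounded entries give bounded scores, after changing $B$ by a constant factor.

**Definition 3.3 (Bounded regime).** Put $\rho=(\log n)/B^2$, so that $\rho\le\log n$. The *bounded regime* is

$$d=O(\log n),\qquad d'=n^{o(1)},\qquad V=o(\log n),\qquad \rho\to\infty,\qquad H=\rho^{o(1)}.$$

The last two conditions are $(*)$. Sections 3.3 to 5 assume this regime.

### 3.3 Loss Functions and Training

Row $i$ has a convex differentiable loss $\ell_i:[-V,V]^{d'}\to[0,\infty)$. Its value and gradient can be computed in $n^{o(1)}$ time, and $\|\nabla\ell_i\|_1\le G$ for a known $G$ with $1\le G\le n^{O(1)}$. We put

$$\mathsf{OPT}=\inf_{\text{bounded blocks}}\ \sum_{i=1}^n\ell_i(o_i).$$

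The objective of [CHL+24, Definition 3.2] is the case of one document, full attention, one head, a linear $F$ and the squared loss.

**Definition 3.4 (Curved losses).** The losses are *curved* if $G=n^{o(1)}$ and, for some $\gamma\ge n^{-o(1)}$ and all $p,o\in[-V,V]^{d'}$,

$$\ell_i(p)-\ell_i(o)\le\langle\nabla\ell_i(p),p-o\rangle-\frac\gamma2\langle\nabla\ell_i(p),p-o\rangle^2 .$$

**Lemma 3.5.** The squared loss $\frac12\|p-E_i\|_2^2$ with $\|E_i\|_\infty\le V$ is curved. So is the cross-entropy $\log\sum_ae^{p_a}-p_y$ with a label $y\in[d']$.

*Proof.* Put $\delta=o-p$. For the squared loss, the remainder after the linear Taylor term is $\|\delta\|_2^2/2$. By Cauchy–Schwarz we may take $G=2d'V$ and $\gamma=1/(4d'V^2)$.

For the cross-entropy, take $G=2$ and put $\Delta=\max_a\delta_a-\min_a\delta_a$. Then $|\langle\nabla\ell_i(p),\delta\rangle|\le\Delta$. The remainder is half the variance of $\delta_a$ under the softmax of some point between $p$ and $o$. Each probability of that distribution is at least $e^{-2V}/d'$, so the variance is at least $e^{-2V}\Delta^2/(2d')$. Thus $\gamma=e^{-2V}/(2d')$ works. ∎

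**Definition 3.6 (One-pass training).** At step $i$, the learner predicts $p_i\in[-V,V]^{d'}$ and then receives $\ell_i$. For causal attention, row $i$ of the data is revealed just before prediction $i$. Otherwise each document is revealed just before its first prediction.

Suppose the data and losses form a random process, and let $\mathcal F_i$ be everything revealed before $\ell_i$. The process is *well specified* if some fixed block is almost surely bounded and satisfies

$$\mathbb E[\ell_i(p)-\ell_i(o_i)\mid\mathcal F_i]\ge0\qquad\text{for all } i \text{ and all } p\in[-V,V]^{d'}.$$

For the squared loss this holds when $\mathbb E[E_i\mid\mathcal F_i]=o_i$. For the cross-entropy it holds when the label is drawn from $\mathrm{softmax}(o_i)$.

## 4 Linearizing RoPE Attention

Section 4.1 defines features that do not depend on the unknown weights. Section 4.2 writes every bounded block as a ratio of linear functions of them.

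Fix an accuracy $\xi=n^{-C}$, where $C\ge2$ is a constant. Fix also an integer $q\ge1$ with $q=\rho^{o(1)}$. The choice $q=1$ suffices for everything except the factor $1+o(1)$. Put

$$R=\kappa HB^2,\qquad m=q\kappa H,\qquad g=\Big\lceil\frac{C_1\log n}{\log\rho}\Big\rceil,\qquad \Gamma=\frac1{1-(1-e^{-2R})^q},$$

where the constant $C_1\ge1$ is chosen in Lemma 4.3. Note that $m=\rho^{o(1)}$ and $\Gamma\le e^{2R}=n^{o(1)}$.

### 4.1 Moment Features and Their Time Complexity

Let $\zeta_{ij}$ list the entries of $A_{1,i}$, $A_{2,j}$ and $A_{3,j}$, followed by the entries of $W_{i-j}$ in $S$. It has $d_0=3d+|S|=O(\log n)$ coordinates.

**Definition 4.1 (Features).** For a monomial $\pi$ in $d_0$ variables, its *moment* at row $i$ is $\mu_i(\pi)=|J_i|^{-1}\sum_{j\in J_i}\pi(\zeta_{ij})$. The vector $\phi_i\in\mathbb R^k$ lists the products $\mu_i(\pi_1)\cdots\mu_i(\pi_m)$ over all tuples of monomials of total degree at most $4g$.

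Let $j_1,\dots,j_m$ be independent and uniform in $J_i$. Every polynomial $P$ of degree at most $4g$ then satisfies

$$\mathbb E\,P(\zeta_{ij_1},\dots,\zeta_{ij_m})=\langle\text{coefficients of }P,\ \phi_i\rangle. \tag{1}$$

**Lemma 4.2 (Computing the features).** We have $k=n^{o(1)}$. All $\phi_i$ can be computed in $n^{1+o(1)}$ total time. In one-pass training, $\phi_i$ is available before prediction $i$.

*Proof.* We have $k=\binom{md_0+4g}{4g}$ and $d_0/g=O(\log\rho)$. Hence

$$\log k\le4g\log\Big(e+\frac{emd_0}{4g}\Big)=O\Big(\frac{\log n}{\log\rho}\Big)\cdot o(\log\rho)=o(\log n).$$

At most $k$ different moments occur. A monomial factors as $\pi(\zeta_{ij})=a_ib_jc_{i-j}$. Set $c_t=0$ for $t\notin\mathcal M$. Within a document, $\sum_{j\in J_i}\pi(\zeta_{ij})$ is then $a_i$ times an entry of the convolution of $b$ and $c$. The constant monomial gives $|J_i|$. Apply Fact A.1 to each monomial and document, using its online form for causal attention. Forming the products takes $O(nmk)$ time. ∎

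We do not use the low-rank factorization stated in [CHL+24, Lemma 5.2], which fails for general $W$. For example, take $d=1$, $Q=K=\mathbf 1$, $W_0=1$ and all other $W_t=0$. The softmax matrix then has least singular value $(e-1)/(n+e-1)$, so every matrix within $n^{-2}$ of it entrywise has full rank.

### 4.2 Reformulating a Block as a Ratio

From now on, $K=(d'+1)k=n^{o(1)}$ denotes the number of parameters. For $w=(w_0,\dots,w_{d'})\in\mathbb R^K$, define the linear maps

$$D_i(w)=\langle w_0,\phi_i\rangle,\qquad N_i(w)=\big(\langle w_a,\phi_i\rangle\big)_{a\in[d']}.$$

**Lemma 4.3 (Linearization).** There is a known number $U=\exp(O(\log^2n))$, with $\|\phi_i\|_2\le U$, for which the following holds. Every block determines a Euclidean ball $\mathcal B\subseteq\{w:\|w\|_2\le U\}$ of radius $1/U$. Whenever the block is bounded on the data, there are weights $\omega_i\in[1/\Gamma,1]$ with

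$$|D_i(w)-\omega_i|\le\xi,\qquad\|N_i(w)-\omega_io_i\|_\infty\le\xi\qquad\text{for all } w\in\mathcal B,\ i\in[n].$$

The weight $\omega_i$ depends only on the block, row $i$ and its context.

*Proof.* **Step 1: one softmax over tuples.** Let $\mathbf j=(j_{h,b})_{h\in[H],b\in[\kappa]}$ be uniform in $J_i^{\kappa H}$. Put $s(\mathbf j)=\sum_{h,b}s_h(i,j_{h,b})\in[-R,R]$. Under the distribution proportional to $e^{s(\mathbf j)}$, the indices are independent and $A_{3,j_{h,b}}$ has mean $\mathrm{head}_h(i)$.

Order the factors of each monomial of $F$. If factor $b$ is a coordinate of $\mathrm{head}_h(i)$, replace it by the same coordinate of $A_{3,j_{h,b}}$. By independence, the resulting polynomial map $\widetilde F(\mathbf j)$ has mean $o_i$ under that distribution. With expectations taken under the uniform distribution, we therefore have

$$Z_i:=\mathbb E\,e^{s(\mathbf j)-R}\in[e^{-2R},1],\qquad Z_io_i=\mathbb E\,e^{s(\mathbf j)-R}\widetilde F(\mathbf j).$$

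**Step 2: flattening the normalizer.** Define

$$\omega_i=1-(1-Z_i)^q=\sum_{a=1}^q(-1)^{a-1}\binom qaZ_i^a\ \in\ [1/\Gamma,1].$$

Take independent copies $\mathbf j_1,\dots,\mathbf j_q$ of $\mathbf j$, and put $x_a=s(\mathbf j_1)+\dots+s(\mathbf j_a)$. Then

$$Z_i^a=e^{-aR}\,\mathbb E\,e^{x_a},\qquad Z_i^ao_i=e^{-aR}\,\mathbb E\,e^{x_a}\widetilde F(\mathbf j_1).$$

**Step 3: truncation.** Replace $e^{x_a}$ by $\sum_{b<g}x_a^b/b!$. Each score is a cubic polynomial in $\zeta_{ij}$. So we obtain expectations of polynomials of degree at most $3g+\kappa\le4g$ in $m$ independent indices. Their coefficients depend only on the block. By (1), the resulting approximations of $\omega_i$ and $\omega_io_i$ are $D_i(\theta)$ and $N_i(\theta)$ for a single vector $\theta$.

Since $|x_a|\le aR$, the Taylor remainder times $e^{-aR}$ is at most $(eqR/g)^g$. Also

$$eqR/g\le em(\log\rho)/\rho\le\rho^{-1/2}.$$

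We have $2^q\le n$ and $\|\widetilde F\|_\infty\le n^{O(1)}$. The total error is therefore at most $n^{O(1)}\rho^{-g/2}\le n^{O(1)-C_1/2}$, where the $O(1)$ does not depend on $C_1$. Choose $C_1$ so that this is at most $\xi/2$.

**Step 4: norms.** The coefficient vectors of $x_a$ and $\widetilde F$ have $\ell_1$ norm $n^{O(1)}$. Hence $\|\theta\|_2\le n^{O(g)}$, and likewise $\|\phi_i\|_2\le n^{O(g)}$. Choose $U=n^{O(g)}$ larger than the resulting bounds on $\|\theta\|_2+1$ and $2\|\phi_i\|_2/\xi$. Let $\mathcal B$ be the ball of radius $1/U$ around $\theta$. Moving from $\theta$ to a point of $\mathcal B$ adds at most $\xi/2$ to each error. ∎

## 5 Train RoPE Attention in Almost Linear Time

Section 5.1 outlines the method, and Section 5.2 proves its key inequality. Sections 5.3 and 5.4 give the two algorithms. Section 5.5 states the main result.

### 5.1 Technique Overview

Lemma 4.3 suggests predicting $N_i(u)/D_i(u)$. The loss of this ratio is still not convex in $u$. Minimizing $\sum_i\|N_i(u)-E_iD_i(u)\|_2^2$ is a convex problem, but it is biased when the labels $E_i$ are noisy.

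Instead we freeze the current prediction $p$ and consider the linear function

$$w\mapsto\langle\nabla\ell_i(p),\ pD_i(w)-N_i(w)\rangle .$$

It vanishes at $u$. At the parameters of any bounded block, it is about $\omega_i\langle\nabla\ell_i(p),p-o_i\rangle$, which is at least $\omega_i$ times our excess loss. So we can compute a direction of progress without knowing the block or its weights $\omega_i$.

This controls the *weighted* excess loss. On arbitrary data, removing the weights multiplies $\mathsf{OPT}$ by $\Gamma$. On well-specified data, each conditional excess loss is nonnegative, so $\Gamma$ multiplies only the excess.

### 5.2 The Student and a Separating Direction

**Definition 5.1 (Student).** The *student* with parameter $u\in\mathbb R^K$ predicts

$$p_i(u)=\frac{N_i(u)}{\max\{D_i(u),\ \|N_i(u)\|_\infty/V\}}\in[-V,V]^{d'},$$

with $0/0=0$. Its loss is $\mathsf{Loss}(u)=\sum_i\ell_i(p_i(u))$.

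By Lemma 4.2, a forward pass of the student takes $n^{1+o(1)}$ time.

Given $u$ and $i$, write $p=p_i(u)$ and $b=\nabla\ell_i(p)$. Choose $a\in[d']$ and $\varsigma\in\{\pm1\}$ with $\varsigma N_i(u)_a=\|N_i(u)\|_\infty$. Let $\iota=1$ if $\|N_i(u)\|_\infty>VD_i(u)$, and $\iota=0$ otherwise. Define the linear function

$$\psi_i(w)=\langle b,\ pD_i(w)-N_i(w)\rangle+\iota G\big(VD_i(w)-\varsigma N_i(w)_a\big). \tag{2}$$

We identify $\psi_i$ with a vector in $\mathbb R^K$. It can be computed in $n^{o(1)}$ time from $\phi_i$, and $\|\psi_i\|_2\le4GVU$.

**Lemma 5.2 (Separation).** We have $\psi_i(u)\le0$. For every bounded block there is a number $z_i$ with

$$-2GV\le\langle b,p-o_i\rangle\le z_i\le4GV$$

such that $|\psi_i(w)-\omega_iz_i|\le4GV\xi$ for all $w\in\mathcal B$.

*Proof.* Let $\bar D$ be the denominator in Definition 5.1, so that $N_i(u)=\bar Dp$. If $\iota=0$, then $\bar D=D_i(u)$ and $\psi_i(u)=0$. If $\iota=1$, then $\bar D>D_i(u)$ and $\varsigma N_i(u)_a=V\bar D$. Since $|\langle b,p\rangle|\le GV$,

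$$\psi_i(u)=\big(D_i(u)-\bar D\big)\big(\langle b,p\rangle+GV\big)\le0.$$

Now put $z_i=\langle b,p-o_i\rangle+\iota G(V-\varsigma o_{i,a})$. Its first term lies in $[-2GV,2GV]$ and its second in $[0,2GV]$. Substituting $\omega_i$ for $D_i(w)$ and $\omega_io_i$ for $N_i(w)$ in (2) gives $\omega_iz_i$. By Lemma 4.3, this substitution changes each of the two terms of (2) by at most $2GV\xi$. ∎

### 5.3 Fitting a Fixed Data Set

**Lemma 5.3.** In $n^{1+o(1)}$ time we can find $u$ with $\mathsf{Loss}(u)\le\Gamma(\mathsf{OPT}+4nGV\xi)$.

*Proof.* Run the ellipsoid method (Fact A.2), starting from the ball $\|w\|_2\le U$. At the current center $u$, compute $\mathsf{Loss}(u)$ and $\Psi=\sum_i\psi_i$. If $\Psi=0$, stop. Otherwise cut with the halfspace $\{w:\Psi(w)\ge\Psi(u)\}$. Perform at most

$$T=\lfloor4K(K+1)\log U\rfloor+1=n^{o(1)}$$

rounds, and return the center of least loss. Each round takes $n^{1+o(1)}$ time.

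Fix a bounded block. Suppose that every center satisfied

$$\sum_i\omega_i\big(\ell_i(p_i(u))-\ell_i(o_i)\big)>4nGV\xi. \tag{3}$$

Convexity gives $z_i\ge\ell_i(p_i(u))-\ell_i(o_i)$. By Lemma 5.2, $\Psi(w)>0\ge\Psi(u)$ for all $w\in\mathcal B$. So the method would make $T$ cuts, and every cut would keep $\mathcal B$.

After $T$ cuts, less than a fraction $U^{-2K}$ of the initial volume remains. But $\mathcal B$ has exactly that fraction. Hence (3) fails at some center $u$. Since the losses are nonnegative and $\omega_i\in[1/\Gamma,1]$, that center satisfies

$$\mathsf{Loss}(u)/\Gamma\le\sum_i\ell_i(o_i)+4nGV\xi.$$

The algorithm does not depend on the block, so we may take the infimum over blocks. ∎

### 5.4 Training in One Pass

Start with $v_0=0$ and $\Sigma_0=U^{-2}I$. At step $i$:

1. Put $u_i=\Sigma_{i-1}^{-1}v_{i-1}$ and predict $p_i=p_i(u_i)$.
2. Receive $\ell_i$ and form $\psi_i$ from (2) with $u=u_i$.
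3. Put $v_i=v_{i-1}+\psi_i$ and $\Sigma_i=\Sigma_{i-1}+\psi_i\psi_i^\top$.

Given the features, each step takes $n^{o(1)}$ time.

**Lemma 5.4 (Weighted regret).** For every sequence of data and curved losses, and every block that is bounded on those data,

$$\sum_{i=1}^n\omega_i\big(\ell_i(p_i)-\ell_i(o_i)\big)\le n^{o(1)}.$$

The right side does not depend on the sequence or the block.

*Proof.* Expand

$$v_i^\top\Sigma_i^{-1}v_i=v_{i-1}^\top\Sigma_i^{-1}v_{i-1}+2\psi_i^\top\Sigma_i^{-1}v_{i-1}+\psi_i^\top\Sigma_i^{-1}\psi_i.$$

The first term is at most $v_{i-1}^\top\Sigma_{i-1}^{-1}v_{i-1}$, because $\Sigma_i\succeq\Sigma_{i-1}$. By the Sherman–Morrison formula, the second term equals $2\psi_i(u_i)/(1+\psi_i^\top\Sigma_{i-1}^{-1}\psi_i)$. This is nonpositive by Lemma 5.2. The third term equals $1-\det\Sigma_{i-1}/\det\Sigma_i$, which is at most $\log(\det\Sigma_i/\det\Sigma_{i-1})$. Summing over $i$ gives

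$$v_n^\top\Sigma_n^{-1}v_n\le\Lambda:=K\log(1+16nG^2V^2U^4)=n^{o(1)}.$$

Take $w\in\mathcal B$. Put $\eta=\min\{\gamma,1/(8GV)\}$ and $f(x)=x-\eta x^2/2$. We have

$$\langle v_n,w\rangle\le\frac\eta2w^\top\Sigma_nw+\frac1{2\eta}v_n^\top\Sigma_n^{-1}v_n .$$

Since $w^\top\Sigma_0w\le1$, this implies

$$\sum_if(\psi_i(w))\le1+\frac\Lambda{2\eta}. \tag{4}$$

On $[-8GV,8GV]$, the function $f$ is nondecreasing and 2-Lipschitz. Also $f(\omega x)\ge\omega f(x)$ for $\omega\in[0,1]$. So Lemma 5.2 and Definition 3.4 give

$$f(\psi_i(w))+8GV\xi\ \ge\ f(\omega_iz_i)\ \ge\ \omega_if\big(\langle\nabla\ell_i(p_i),p_i-o_i\rangle\big)\ \ge\ \omega_i\big(\ell_i(p_i)-\ell_i(o_i)\big).$$

Sum over $i$ and apply (4). The resulting bound is $1+\Lambda/(2\eta)+8nGV\xi=n^{o(1)}$. ∎

### 5.5 Main Result

**Theorem 5.5 (Main result).** In the bounded regime, there are deterministic algorithms with total time $n^{1+o(1)}$ and the following guarantees. They use students with $n^{o(1)}$ parameters.

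1. **Fitting.** For any fixed $c>0$ and arbitrary data, the first algorithm returns $u$ with
$$\mathsf{Loss}(u)\le\Gamma\cdot\mathsf{OPT}+n^{-c}.$$
2. **One pass, arbitrary data.** For curved losses, the second algorithm satisfies
$$\sum_i\ell_i(p_i)\le\Gamma\cdot\mathsf{OPT}+n^{o(1)}.$$
3. **One pass, well-specified data.** For curved losses and a well-specified process, the second algorithm satisfies
$$\mathbb E\sum_{i=1}^n\big(\ell_i(p_i)-\ell_i(o_i)\big)\le n^{o(1)}.$$

In Parts 1 and 2, $\Gamma\le e^{2\kappa HB^2}=n^{o(1)}$. If $HB^2=o(\log\log n)$, we can take $\Gamma=1+O(1/\log n)$.

*Proof.* Part 1 is Lemma 5.3, with the constant $C$ large enough that $4nGV\Gamma\xi\le n^{-c}$. Part 2 follows from Lemma 5.4, since the losses are nonnegative and $\omega_i\in[1/\Gamma,1]$.

For Part 3, put $\delta_i=\mathbb E[\ell_i(p_i)-\ell_i(o_i)\mid\mathcal F_i]$. Both $p_i$ and $\omega_i$ are determined by $\mathcal F_i$. Hence $\delta_i\ge0$, and

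$$\frac1\Gamma\,\mathbb E\sum_i\delta_i\le\mathbb E\sum_i\omega_i\delta_i=\mathbb E\sum_i\omega_i\big(\ell_i(p_i)-\ell_i(o_i)\big)\le n^{o(1)}.$$

The choice $q=1$ gives $\Gamma=e^{2R}$. If $HB^2=o(\log\log n)$, take $q=\lceil e^{2R}\log\log n\rceil$. Then $q=(\log n)^{o(1)}$ and $\rho=(\log n)^{1-o(1)}$, so this choice is allowed. It gives $(1-e^{-2R})^q\le1/\log n$. ∎

**Corollary 5.6 (Learning a language model from one text).** Consider a vocabulary of size $d'=n^{o(1)}$ with known input embeddings. Let a causal RoPE block be bounded on every text, and let it generate token $i+1$ from $\mathrm{softmax}(o_i)$. Fix the first token, and let $P$ be the law of the next $n$ tokens. Let $\widehat P$ be the law defined by the learner's predictions $\mathrm{softmax}(p_i)$. In the bounded regime,

$$\mathrm{KL}(P\,\|\,\widehat P)\le n^{o(1)}.$$

*Proof.* Apply Part 3 to the cross-entropy, using Lemma 3.5. The sum in Part 3 is $\log(P/\widehat P)$ evaluated on the text. ∎

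## 6 Hardness

This section gives the limits of Theorem 5.5. The proofs are in Appendix B.

**Definition 6.1 (Statistical queries).** Take $d'=V=1$. An example $x$ is a query row with a context of at most $n$ tokens. It is drawn from a distribution known to the learner and has a label $y\in[-1,1]$.

A *query* is a function $\varphi$ with $\mathbb E\,\varphi(x)^2\le1$. An answer of *tolerance* $\tau$ is any number within $\tau$ of $\mathbb E[y\varphi(x)]$. The learner may use unlimited computation and may output any function $p$. Its *excess risk* is $\mathbb E(y-p)^2$ minus the infimum of this quantity over bounded blocks. The problem is *well specified* if $\mathbb E[y\mid x]$ is the output of a bounded block.

Averaging a query over $n$ examples has accuracy about $n^{-1/2}$ and costs one pass. So $n^{o(1)}$ queries of tolerance $n^{-1/2}$ are the analogue of almost linear time.

Our hard instances have labels $\pm1$. Every function of $(x,y)$ then has the form $\varphi_0(x)+y\varphi_1(x)$. The lower bounds therefore cover general statistical queries, including approximate population gradients of any model.

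**Theorem 6.2 (Exact threshold).** Consider well-specified problems with $B,H\ge1$.

1. If $(*)$ holds and $d=O(\log n)$, then $n^{o(1)}$ queries of tolerance $n^{-1/2}$ suffice for excess risk $n^{-1+o(1)}$.
2. If $(*)$ fails, there are $c>0$ and $d=O(\log n)$ with the following property. For infinitely many $n$, reaching excess risk $n^{-1+c}$ with probability $1/2$ needs at least $n^c$ queries of tolerance $n^{-1/2}$.
3. If $B=\Omega(\sqrt{\log n})$, then for every $C>0$ there is $d=O(\log n)$ such that excess risk $n^{-1/2}$ needs $n^C$ queries of tolerance $n^{-C}$. This holds even for one head.

**Theorem 6.3 (Arbitrary labels).** Let $H=1$, $d=\lceil\log n\rceil$ and $B^2=\log n/\log\log n$, so that $(*)$ holds. For all constants $c,C>0$, reaching excess risk $n^{-c}$ on arbitrary labels with probability $1/2$ needs $n^{\omega(1)}$ queries of tolerance $n^{-C}$.

**Theorem 6.4 (Finding softmax weights).** Consider one head with full attention, value matrix $I$ and the squared loss. Suppose we are promised that some $X_1\otimes X_2$ with query and key entries in $[-1,1]$ has zero loss. Finding any $\mathsf X$ of loss at most $n^{-8}$ is NP-hard. A polynomial-time algorithm for the case $d=\log_2n$ would solve positive 1-in-3-SAT on $N$ variables in time $2^{O(\sqrt N)}$.

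All hard instances use diagonal position matrices, linear readouts and factored weights. They satisfy the entrywise bounds of [CHL+24].

## 7 Conclusion

In the bounded regime, the entire training of a RoPE block costs no more than one forward pass, up to a factor $n^{o(1)}$, provided the learner may use a larger model. The guarantee allows arbitrary inputs, and its statistical rate on well-specified data is optimal up to the same factor. For statistical query algorithms, the conditions on the entries and the number of heads are necessary.

Two questions remain. On arbitrary labels, we do not know whether a constant approximation factor is possible throughout $B=o(\sqrt{\log n})$. We also do not know which assumptions on the data would allow comparable guarantees for several layers.

# Appendix

## A Preliminary

**Fact A.1 (Convolution; see [Hoe02]).** Two sequences of length $O(L)$ can be convolved in $L\log^{O(1)}(2L)$ time. The same total time suffices to output each sum $\sum_{j\le i}b_jc_{i-j}$, for $i\le L$, before reading $b_{i+1}$.

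**Fact A.2 (Ellipsoid step; see [GLS88]).** Take an ellipsoid in $\mathbb R^K$ and a halfspace whose boundary passes through its center. In $O(K^2)$ time, one can compute an ellipsoid that contains their intersection and whose volume is at most $e^{-1/(2K+2)}$ times the original volume.

## B Hardness

Section B.1 proves the upper bound in Theorem 6.2. Sections B.2 and B.3 prove the query lower bounds. Section B.4 proves Theorem 6.4. Norms and inner products of functions are those of $L_2$ under the example distribution.

### B.1 Training with Few Queries

*Proof of Theorem 6.2, Part 1.* Take $q=1$, $\xi=n^{-2}$, $G=2$ and $\tau=n^{-1/2}$. Regard $D(w)$, $N(w)$, $\omega$ and $o=\mathbb E[y\mid x]$ as functions of $x$. We run the ellipsoid method of Lemma 5.3.

At a center $u$, let $p$ be the student's prediction function. The functions $f_w=pD(w)-N(w)$ form a linear space of dimension at most $K$. Query an orthonormal basis of this space. Choose any function $\hat y(x)\in[-1,1]$ whose inner products with the basis are within $\tau$ of the answers. Such a function exists, because $o$ is one. Then, for every $w$,

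$$|\langle\hat y-o,f_w\rangle|\le2\tau\sqrt K\,\|f_w\|.$$

Form (2) for the loss $\frac12(p-\hat y)^2$, and let $\Psi$ be its expectation over $x$. Cut with $\Psi$ as before. Lemma 5.2 gives $\Psi(u)\le0$.

For $w\in\mathcal B$, we have $|f_w-\omega(p-o)|\le2\xi$ pointwise, and the second term of (2) is at least $-4\xi$. Hence

$$\Psi(w)\ge\langle p-\hat y,f_w\rangle-4\xi\ge\frac{\|p-o\|^2}\Gamma-2\tau\sqrt K\,\|p-o\|-O(\xi).$$

This is positive whenever $\|p-o\|>4\Gamma\tau\sqrt K$. By the volume argument, one of the at most $T$ centers satisfies $\|p-o\|\le4\Gamma\tau\sqrt K$.

Finally, query an orthonormal basis of the span of all these prediction functions. Output the combination whose coefficients are the answers. It is within $\tau\sqrt T$ of the orthogonal projection of $o$ onto the span. Its distance from $o$ is thus at most $4\Gamma\tau\sqrt K+\tau\sqrt T=n^{-1/2+o(1)}$. The excess risk is the square of this distance. We used at most $(K+1)T=n^{o(1)}$ queries. ∎

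### B.2 Hiding Parities in RoPE Heads

**Lemma B.1.** Let $t,r\ge1$ be integers with $tr\le d$, and put

$$u_0=\tanh^r\!\Big(\frac{B^2}{2tr}\Big),\qquad\sigma_0=\Big(\frac{u_0}{300}\Big)^t.$$

There are an example distribution with context length $t2^r$ and a family of $M\ge(d/r)^{tr}$ orthonormal $\pm1$-valued functions such that every member $\chi$ has the following properties.

1. For each $0<\sigma\le\sigma_0$, a bounded block with $t$ heads outputs $\sigma\chi$.
2. A bounded block with one head outputs a function $f$ with $|\langle f,\chi\rangle|\ge\sigma_0$.

*Proof.* **The examples.** Draw $x^{(1)},\dots,x^{(t)}$ independently and uniformly from $\{\pm1\}^d$. The context has $t$ groups of $2^r$ positions. Every position in group $l$ has key input $x^{(l)}$ and is assigned a pattern $\varepsilon\in\{\pm1\}^r$.

- Group 1 uses each pattern once, with value $\prod_b\varepsilon_b$.
- Each other group uses each pattern with $\prod_b\varepsilon_b=1$ twice, with value $0$.

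Values are stored in the first coordinate of $A_3$. The query input is the first unit vector.

Choose disjoint sets $I_{l,b}\subseteq[d]$ of size $\lfloor d/(tr)\rfloor$, for $l\in[t]$ and $b\in[r]$. A position in group $l$ with pattern $\varepsilon$ has a diagonal position matrix, equal to $\varepsilon_b$ on $I_{l,b}$ and zero elsewhere. Different positions have different offsets, so this assignment is consistent.

**The parities.** For each $l$, choose indices $\pi(l,1)<\dots<\pi(l,r)$ in $[d]$. Put $z_l=\prod_bx^{(l)}_{\pi(l,b)}$ and $\chi=\prod_lz_l$. The choices give $\binom dr^t\ge(d/r)^{tr}$ distinct parities, which are orthonormal.

**One head.** Let $X_2$ copy $B$ times input coordinate $\pi(l,b)$ to every coordinate in $I_{l,b}$. Let the query vector be a constant vector with entry in $(0,B]$. The score of a position is then

$$\beta\sum_b\varepsilon_bx^{(l)}_{\pi(l,b)},$$

and every $\beta\in(0,B^2/(2tr)]$ is attainable.

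Put $u=\tanh^r\beta$, and divide all sums by $(2\cosh\beta)^r$. Group 1 contributes $uz_1$ to the numerator and $1$ to the denominator. Group $l\ge2$ contributes $0$ and $1+uz_l$. So the head outputs

$$f_a=\frac{z_1}{a+Z},\qquad\text{where } a=\frac tu,\quad Z=\sum_{l\ge2}z_l .$$

Every $a\ge a_0:=t/u_0$ is attainable. Since $a_0>t$, we have $|f_a|\le1$.

**Part 1.** Put $a_h=a_0(1+h/t)$ for $0\le h<t$, and $\Pi(Z)=\prod_h(a_h+Z)$. The sum $Z$ takes $t$ values, spaced by 2, and it determines $\prod_{l\ge2}z_l$. Let $P$ be the polynomial of degree less than $t$ that equals $\sigma\,\Pi(Z)\prod_{l\ge2}z_l$ at these values. Partial fractions give

$$\sigma\chi=\frac{z_1P(Z)}{\Pi(Z)}=\sum_hc_hf_{a_h},\qquad c_h=\frac{P(-a_h)}{\prod_{h'\ne h}(a_{h'}-a_h)}.$$

At every interpolation node, $|a_h+Z|\le3a_0$. Lagrange interpolation therefore gives

$$|P(-a_h)|\le\sigma(3a_0)^t\sum_{i=0}^{t-1}\frac{(3a_0)^{t-1}}{2^{t-1}\,i!\,(t-1-i)!}=\frac{\sigma(3a_0)^{2t-1}}{(t-1)!}.$$

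The denominator of $c_h$ has absolute value

$$(a_0/t)^{t-1}h!\,(t-1-h)!\ge(a_0/2t)^{t-1}(t-1)!.$$

Using $(t-1)!\ge t^{t-1}e^{-t}$, we obtain

$$|c_h|\le\sigma t\,(18e^2/u_0)^t\le\sigma(300/u_0)^t\le1.$$

So the $c_h$ are admissible value weights.

**Part 2.** Write $1/(a_0+Z)=\int_0^\infty e^{-(a_0+Z)s}\,ds$. The $z_l$ are independent uniform signs, so

$$|\langle f_{a_0},\chi\rangle|=\int_0^\infty e^{-a_0s}\sinh^{t-1}(s)\,ds\ge\frac{(t-1)!}{a_0^t}\ge\frac1t\Big(\frac{u_0}e\Big)^t\ge\sigma_0.\qquad∎$$

### B.3 Query Lower Bounds

**Lemma B.2.** Let $\chi$ be uniform among $M$ orthonormal $\pm1$-valued functions. Let $y\in\{\pm1\}$ have conditional mean $\sigma\chi(x)$, and let $\epsilon>0$. There is an oracle of tolerance $\tau$ against which any algorithm with $Q$ queries reaches $\mathbb E(y-p)^2\le1-\epsilon$ with probability at most

$$\frac{\sigma^2}M\Big(\frac Q{\tau^2}+\frac1\epsilon\Big).$$

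*Proof.* The oracle answers $0$ whenever this is valid. Fix the algorithm's randomness, and consider the run in which every answer is $0$. By Bessel's inequality, each answer in this run is invalid for at most $\sigma^2/\tau^2$ choices of $\chi$.

The output $p$ of this run succeeds only if $p\ne0$ and

$$2\sigma\langle p,\chi\rangle\ge\epsilon+\|p\|^2\ge2\sqrt\epsilon\,\|p\|.$$

By Bessel's inequality again, this holds for at most $\sigma^2/\epsilon$ choices of $\chi$. ∎

We will use one estimate twice. Let $\nu>0$ be a constant, and suppose that $\rho\to\infty$ and $tr\le\nu\log n/\log\rho$. Then $B^2/(2tr)\ge2/\rho$, and hence

$$\sigma_0\ge(300\rho)^{-tr}\ge n^{-\nu-o(1)}. \tag{5}$$

*Proof of Theorem 6.2, Parts 2 and 3.* For $\sigma\le\sigma_0$, the problem in Lemma B.2 is well specified by Lemma B.1. Its optimal risk is $1-\sigma^2$. So reaching excess risk $\sigma^2/2$ with probability $1/2$ requires

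$$Q\ge(M/2-2)\,\tau^2/\sigma^2. \tag{6}$$

First suppose that $B^2\ge c_0\log n$ for a constant $0<c_0\le0.1$. Take $t=1$ and $r=\lfloor c_0\log n\rfloor$. Then $\sigma_0\ge\tanh^r(1/2)/300\ge n^{-0.1}$, so we may take $\sigma=n^{-0.1}$. If $d/r$ is a large enough constant, then $M\ge n^{3C+1}$. Now (6) proves Part 3.

If $(*)$ fails, then along an infinite sequence of $n$ one of two cases occurs. In the first case $\rho$ is bounded, and the argument above applies. In the second, $\rho\to\infty$ and $H\ge\rho^a$ for a constant $0<a\le1/2$. In that case take

$$\nu=\frac12-\frac a{16},\qquad t=\lfloor\rho^a\rfloor,\qquad r=\Big\lfloor\frac{\nu\log n}{t\log\rho}\Big\rfloor,\qquad d=\lceil\log n\rceil,\qquad c=\frac a{10}.$$

Since $\rho\le\log n$, we have $r\to\infty$ and $tr=(\nu-o(1))\log n/\log\rho$. By (5), $\sigma_0^2\ge n^{-1+a/8-o(1)}$, so we may take $\sigma^2=2n^{-1+c}$. Also $d/r\ge t$, which gives

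$$M\ge t^{tr}=n^{\nu a-o(1)}\ge n^{4c}.$$

With $\tau=n^{-1/2}$, inequality (6) gives $Q\ge n^c$. In both cases the context length is at most $n$, and unused heads receive weight zero. ∎

*Proof of Theorem 6.3.* Here $\rho=\log\log n$. Apply Lemma B.1 with $r=1$ and $t=\lfloor\nu\log n/\log\rho\rfloor$, where $\nu=c/3$. Then $M\ge d^t=n^{\omega(1)}$, and (5) gives $\sigma_0^2\ge2n^{-c}$.

Let the label be $y=\chi(x)$, and let $f$ be the head from Part 2 of Lemma B.1. The bounded one-head block $\langle f,\chi\rangle f$ has risk at most $1-\sigma_0^2$. The learner must therefore reach risk at most $1-n^{-c}$. Apply Lemma B.2 with $\sigma=1$ and $\epsilon=n^{-c}$. ∎

### B.4 Finding Softmax Weights

*Proof of Theorem 6.4.* In positive 1-in-3-SAT, each clause consists of three distinct variables, exactly one of which must be true. The problem is NP-hard [Sch78]. Take an instance with $N$ variables and $M\le N^3$ clauses. Put $d=\lceil\sqrt N\rceil$, $\eta=1/(2d)$ and $L=8d$, and take any $n\ge L(N+M)$. Identify the variables with distinct pairs $(b,c)\in[d]^2$.

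**Keys and values.** For each $b\in[d]$, create eight keys with input $e_b$. Three have value $1/3$, three have value $-1/3$, and the other two have values $\pm(2+\eta)/3$. These keys occupy positions $1,\dots,L$. All other keys and values are zero. Only the first value coordinate is used, and the values sum to zero.

**Queries.** Each variable and each clause receives one of the rows $L,2L,\dots,(N+M)L$, with query input $e_1$. All other rows have query zero and target zero, so their loss is always zero. The offsets from the chosen rows to the first $L$ keys are all distinct. We may therefore assign their position matrices independently. A position matrix is zero unless specified below.

For any $\mathsf X$, let $s_{b,c}$ be the score of query $e_1$ and key $e_b$ under the position matrix $\frac12e_ce_c^\top$. Put $y_{b,c}=e^{s_{b,c}}-1$.

- In the row of variable $(b,c)$, give $e_ce_c^\top$ to a key $e_b$ of value $1/3$. Give $\frac12e_ce_c^\top$ to the key $e_b$ of value $-(2+\eta)/3$. With $y=y_{b,c}$, the output is
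$$\frac{y(y-\eta)}{3(n+y^2+3y)}.$$
Set the target to $0$.
- In the row of a clause, for each of its variables $(b,c)$, give $\frac12e_ce_c^\top$ to a separate key $e_b$ of value $1/3$. If $Y$ is the sum of the three numbers $y_{b,c}$, the output is $Y/(3(n+Y))$. Set the target to $\eta/(3(n+\eta))$.

**Completeness.** Given a satisfying assignment, let the first row of $X_1$ be all ones. Set $(X_2)_{b,c}=2d\log(1+\eta)\le1$ for true variables, and $(X_2)_{b,c}=0$ otherwise. Then $y_{b,c}$ is $\eta$ for true variables and $0$ for false ones. The loss is zero.

**Soundness.** If the loss is at most $n^{-8}$, each output is within $2n^{-4}$ of its target. A variable row then gives

$$|y(y-\eta)|\le6n^{-4}(n+y^2+3|y|).$$

This is impossible for $|y|\ge1$. Hence $|y(y-\eta)|=O(n^{-3})$, and $y$ is within $O(dn^{-3})=o(\eta)$ of $0$ or $\eta$. Each clause row now gives $|Y-\eta|=O(n^{-3})$. Declaring a variable true when $s_{b,c}>\eta/2$ therefore satisfies every clause.

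Taking $n=L(N+M)$ proves NP-hardness. Taking $n=2^d$, which is allowed for large $N$, proves the second claim. ∎
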